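\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bP}{\bm{P}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\av}[1]{\left\|#1\right\|_{\mathrm{av}}}
\newcommand{\TMRD}{\mathrm{TMRD}}
\newcommand{\Dist}{\mathrm{Dist}}

\title{How Close Can a Mutual Regression Distance Be\\ to the Wasserstein Distance?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mutual regression distance (MRD) of Qiao and Fan compares two samples by regressing each on the other under a convex constraint. It is a pseudometric, and it can vanish on samples that are far apart in the quadratic Wasserstein distance $W$. We determine, up to an absolute constant, how far this can be repaired. We allow any nonnegative convex penalty or convex constraint on the coefficients, and any kernel that has a differentiable feature map or is continuous with unit diagonal. We require the resulting distance to depend only on the two empirical distributions. If such a distance is scaled so that it never exceeds $W$, then for all sample sizes $2\le n_1\le n_2$ it underestimates $W$, in the worst case, by a factor of order at least $\sqrt{n_1n_2\log(2u)}$. Here $u=n_1/\gcd(n_1,n_2)$ when the sizes are not coprime, and otherwise $u$ is the least positive integer with $un_2\equiv\pm1\pmod{n_1}$. We then prove that transport constraints on the coefficients attain this order in every dimension, with no assumption on the samples. Thus the optimal distortion is $\Theta(n)$ for sizes $(n,n)$ and $(n,n+1)$, but $\Theta(n\sqrt{\log n})$ for sizes $(n,n+2)$. As a consequence, we obtain a dimension-free stability theorem of optimal order for multivariate majorization.
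\end{abstract}

\section{Introduction}

A distance between distributions that serves as a training loss should be small only when the distributions are close. The Wasserstein distance is a common standard of closeness, so it is natural to ask how well a new distance controls it.

The mutual regression distance (MRD) was introduced by \citet{qiao2025} as an alternative to optimal transport and maximum mean discrepancy. Each sample is regressed on the other, with a coefficient matrix of spectral norm at most one, and the two residuals are combined. Qiao and Fan prove that this is a convex problem, that its value is a pseudometric, and that the value is robust to noise. They also give kernel versions and use them in clustering, generative modeling and domain adaptation.

The axiom missing from their theorem is separation. They point out that its absence can be useful for samples from a common subspace. For a loss function it has a cost: the linear MRD between $\X$ and $-\X$ is always zero. One could try a smaller constraint set, an additional regularizer or a better kernel. This leads to a quantitative question about the whole framework. How much of the Wasserstein distance can any convex mutual regression problem detect?

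In this work we answer the question up to an absolute constant, for every dimension and all sample sizes $2\le n_1\le n_2$. The answer is the number $\Lambda(n_1,n_2)\asymp\sqrt{n_1n_2\log(2u)}$ defined in \eqref{eq:Lambda}. We make three contributions.
\begin{itemize}
\item We prove that every convex MRD with a regular feature map (Definition~\ref{def:cmrd}) has distortion at least $\Lambda/32$ with respect to the Wasserstein distance. The distance must depend only on the empirical distributions. The constraint or penalty may depend on the regressors, and linear, polynomial, Gaussian, Laplace and Mat\'ern kernels are all covered.
\item We prove that the MRD with transport constraints has distortion at most $20\Lambda$. It is a metric on empirical distributions, it is computed by convex quadratic programming, and it is robust to perturbations. This matching bound is the main technical result.
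\item We deduce that two clouds of $n$ points that approximately majorize each other agree up to a permutation, with an error larger by a factor $O(n)$. This order is optimal in every dimension.
\end{itemize}
The lower bounds concern worst-case samples. All proofs are in the appendices.

\textbf{Notations}\hspace{1em} A \emph{sample} of size $n$ is a matrix $\X=[\x_1,\dots,\x_n]\in\R^{m\times n}$, where repeated columns are allowed. Its empirical distribution is $\mu_{\X}=\frac1n\sum_i\delta_{\x_i}$, and $\av{\X}^2=\frac1n\sum_i\|\x_i\|^2$. Maps act on samples column by column. To \emph{replicate} a sample is to repeat all its columns equally often. Two samples have the same empirical distribution exactly when they have replications that agree up to a permutation. We write $[n]=\{1,\dots,n\}$ and $h_k=1+\frac12+\dots+\frac1k$, and $\mathbb B(\z,R)$ is the closed Euclidean ball of center $\z$ and radius $R$.

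\section{Preliminaries and Related Work}
\label{sec:prelim}

Throughout, $\X$ and $\Y$ are samples in $\R^m$ of sizes $n_1$ and $n_2$.

\paragraph{Wasserstein distance} Let $\Pi$ be the set of \emph{couplings}, that is, nonnegative $n_1\times n_2$ matrices with row sums $1/n_1$ and column sums $1/n_2$. Then
\[
W(\X,\Y)^2=\min_{\pi\in\Pi}\sum_{i,j}\pi_{ij}\|\x_i-\y_j\|^2 .
\]
We use two standard facts \citep{peyre2019}. Some optimal coupling has a support that is a forest in the complete bipartite graph. For $m=1$, $W$ is the $L^2[0,1]$ distance between the quantile functions. The role of $\gcd(n_1,n_2)$ in the sparsity of optimal couplings was observed by \citet{hosseini2022}, using replication.

\paragraph{Mutual regression distance} \citet{qiao2025} define
\[
\mathrm{MRD}(\X,\Y)^2=\tfrac12\min_{\|\bS\|_2\le1}\|\X-\Y\bS\|_F^2+\tfrac12\min_{\|\bS'\|_2\le1}\|\Y-\X\bS'\|_F^2 .
\]
Their kernel MRD replaces $\X,\Y$ by $\phi(\X),\phi(\Y)$, where $\phi$ is the feature map of a kernel $\mathcal K$. They do not bound either distance from below in terms of $W$.

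\paragraph{Majorization and weak transport} For equal sizes, $\Y$ \emph{majorizes} $\X$ if $\X=\Y\bS$ with $\bS$ doubly stochastic. We use two classical theorems \citep{marshall2011}. Birkhoff's theorem says that a doubly stochastic matrix is a convex combination of permutation matrices. The Hardy--Littlewood--P\'olya theorem concerns nondecreasing row vectors $\x,\y$ of equal length and equal sum. It says that $\y$ majorizes $\x$ if every initial partial sum of $\x$ is at least the corresponding sum of $\y$.

The squared distance from $\X$ to the samples majorized by $\Y$ is the barycentric weak transport cost of \citet{gozlan2017}. Its interpretation as a projection in convex order is developed by \citet{gozlan2020} and \citet{alfonsi2020}. This cost is at most $W^2$ and can vanish for distinct distributions. We need a reverse inequality for the sum of the two directed costs.

\paragraph{Max filtering} The functions $\X\mapsto\max_{\bP}\langle\X\bP,\Z\rangle$, with $\bP$ ranging over permutation matrices, are max filters in the sense of \citet{cahill2022}. Suitable finite collections of them give bi-Lipschitz Euclidean embeddings. The distortion bounds for general finite groups are polynomial in the order of the group \citep{cahill2022,mixonq2022}, which here is $n!$. For the different, nonconvex features obtained by sorting projections, \citet{dym2025} achieve distortion $O(n^2)$ in every dimension.

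The closest precedent for our lower bound is due to \citet{mixonp2022}. Their results show that the best Euclidean max filter bank for $n$ points on the line has distortion $(2/\pi+o(1))n$. A linear loss was therefore known for that family of convex invariants, in dimension one and for equal sizes. Our lower bound concerns regression distances, with kernels and unequal sizes. We know of no earlier dimension-free comparison of optimal order between $W$ and the two weak transport costs, even for equal sizes.

\section{Convex Mutual Regression Distances}

We first describe the class of distances to which the lower bound applies, and then single out the member that will attain it up to a constant.

\subsection{The general regression problem}

\begin{definition}[Convex MRD]\label{def:cmrd}
Let $\phi$ map $\R^m$ into a real Hilbert space. For every sample $\Y$, of size $n_2$, and every $n_1$, let $\Omega_{\Y}:\R^{n_2\times n_1}\to[0,\infty]$ be convex and not identically infinite. Put
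\begin{align*}
\mathcal E(\X|\Y)^2&=\inf_{\bS}\Big\{\av{\phi(\X)-\phi(\Y)\bS}^2+\Omega_{\Y}(\bS)\Big\},\\
D(\X,\Y)^2&=\tfrac12\mathcal E(\X|\Y)^2+\tfrac12\mathcal E(\Y|\X)^2 .
\end{align*}
We call $D$ a \emph{convex MRD} if $D(\X,\Y)$ depends only on $\mu_{\X}$ and $\mu_{\Y}$. We call $\phi$ \emph{regular} if at least one of the following holds:
\begin{itemize}
\item[(i)] for some point $\z_0$ and unit vector $\bm\omega$, the curve $t\mapsto\phi(\z_0+t\bm\omega)$ is differentiable at $t=0$;
\item[(ii)] the kernel $\mathcal K(\z,\z')=\langle\phi(\z),\phi(\z')\rangle$ is continuous and $\mathcal K(\z,\z)=1$ for all $\z$.
\end{itemize}
\end{definition}

A hard constraint is a penalty with values in $\{0,\infty\}$. No triangle inequality is assumed.

\begin{example}\label{ex:source}
The size-normalized distance $\mathrm{MRD}\big(\phi(\X)/\sqrt{n_1},\phi(\Y)/\sqrt{n_2}\big)$ is a convex MRD, with constraint $\|\bS\|_2\le\sqrt{n_1/n_2}$. Indeed, replicating or permuting a sample multiplies its normalized matrix on the right by some $\bm J$ with $\bm J\bm J^\top=\bm I$. If $\bm J_1,\bm J_2$ act on the two samples, the substitutions $\bS\mapsto\bm J_2^\top\bS\bm J_1$ and $\bS\mapsto\bm J_2\bS\bm J_1^\top$ show that the minimum is unchanged. For $n_1=n_2=n$, this distance is the linear or kernel MRD of Qiao and Fan divided by $\sqrt n$.
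\end{example}

\begin{definition}[Distortion]
The distortion $\Dist_{n_1,n_2}(D)$ is the infimum of $\beta/\alpha$ over $\alpha,\beta>0$ such that $D\le\beta W$ on all pairs of samples and $D\ge\alpha W$ on all pairs of sizes $(n_1,n_2)$. It is infinite if no such constants exist.
\end{definition}

Definition~\ref{def:cmrd} excludes nonconvex constraints. It also excludes penalties tuned on both samples, such as those in Algorithm~1 of \citet{qiao2025}. Neither exclusion can simply be dropped. For equal sizes, one recovers $W$ itself by constraining $\bS$ to the set of all permutation matrices, or to the single permutation that is optimal for the given pair.

\subsection{Transport MRD}

\begin{definition}[Transport MRD]
Let $\mathcal T=\{n_1\pi^\top:\pi\in\Pi\}$ be the set of nonnegative $n_2\times n_1$ matrices with column sums $1$ and row sums $n_1/n_2$. Define
\[
\rho(\X|\Y)=\min_{\bS\in\mathcal T}\av{\X-\Y\bS},\qquad
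\TMRD(\X,\Y)^2=\tfrac12\rho(\X|\Y)^2+\tfrac12\rho(\Y|\X)^2 .
\]
\end{definition}

Here $\rho^2$ is the weak transport cost recalled in Section~\ref{sec:prelim}. For equal sizes, $\mathcal T$ is the set of doubly stochastic matrices, a subset of the spectral ball. The following properties are elementary.

\begin{lemma}[Basic properties]\label{lem:basic}
$\TMRD$ is a convex MRD and satisfies the triangle inequality. Moreover, $\rho(\X|\Y)\le W(\X,\Y)$, and for all perturbations $\bm\Delta_1,\bm\Delta_2$,
\[
|\TMRD(\X+\bm\Delta_1,\Y+\bm\Delta_2)-\TMRD(\X,\Y)|\le\av{\bm\Delta_1}+\av{\bm\Delta_2}.
\]
\end{lemma}

\section{Theoretical Analysis}

Fix $2\le n_1\le n_2$ and write
\[
g=\gcd(n_1,n_2),\qquad n_1=ga,\qquad n_2=gb,\qquad N=gab .
\]
Define
\begin{equation}\label{eq:Lambda}
u=\begin{cases}a,& g\ge2,\\ \min\{k\ge1:kn_2\equiv\pm1\!\!\pmod{n_1}\},& g=1,\end{cases}
\qquad\quad \Lambda=\Lambda(n_1,n_2)=\sqrt{n_1n_2\,h_u}.
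\end{equation}

\begin{theorem}[Lower bound for convex MRDs]\label{thm:lower}
Let $m\ge1$ and $2\le n_1\le n_2$. Every convex MRD $D$ on $\R^m$ with a regular feature map satisfies
\[
\Dist_{n_1,n_2}(D)\ge\Lambda/32 .
\]
\end{theorem}

\begin{theorem}[Transport MRD has optimal order]\label{thm:upper}
Let $m\ge1$ and $2\le n_1\le n_2$. All $\X\in\R^{m\times n_1}$ and $\Y\in\R^{m\times n_2}$ satisfy
\[
\TMRD(\X,\Y)\le W(\X,\Y)\le20\,\Lambda\,\TMRD(\X,\Y).
\]
In particular, $\TMRD$ is a metric on empirical distributions.
\end{theorem}

The optimal distortion thus lies between $\Lambda/32$ and $20\Lambda$ in every dimension. Table~\ref{tab} shows how it depends on the arithmetic of the sample sizes.

\begin{table}[ht]
\centering
\caption{Optimal distortion among convex MRDs with regular feature maps}\label{tab}
\begin{tabular}{lcccc}
\toprule
Sample sizes & $(n,n)$ & $(n,n+1)$ & $(n,n+2)$ & $(n,kn)$\\
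\midrule
$u$ & $1$ & $1$ & $\lfloor n/2\rfloor$ & $1$\\
Distortion & $\Theta(n)$ & $\Theta(n)$ & $\Theta(n\sqrt{\log n})$ & $\Theta(n\sqrt k)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The lower bound}

The first lemma shows that, at small scales along some line, no convex MRD detects much more than $\TMRD$. The second gives samples that $\TMRD$ can hardly tell apart.

\begin{lemma}[Comparison with transport MRD]\label{lem:compare}
Let $D$ be a convex MRD with a regular feature map, and suppose $D\le\beta W$ on all pairs of samples. There are a point $\z_0$ and a unit vector $\bm\omega$ such that the maps $\iota_\varepsilon(t)=\z_0+\varepsilon t\bm\omega$ satisfy
\[
D(\iota_\varepsilon\x,\iota_\varepsilon\y)\le\sqrt2\,\beta\varepsilon\,\TMRD(\x,\y)+o(\varepsilon)\qquad(\varepsilon\downarrow0)
\]
for any fixed samples $\x,\y$ on the real line. If $\phi$ is the identity, this holds for all $\varepsilon>0$ without the error term.
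\end{lemma}

\begin{lemma}[Hard samples]\label{lem:hard}
There are samples $\x,\y$ on the real line, of sizes $n_1,n_2$, such that
\[
\rho(\x|\y)=0,\qquad\rho(\y|\x)\le16,\qquad W(\x,\y)\ge\Lambda/2 .
\]
All their entries have absolute value at most $W(\x,\y)^2$.
\end{lemma}

In this construction the quantile function of $\y$ is a staircase, and $\x$ is obtained by averaging across each jump. A slight shrinkage of $\y$ toward its mean reverses the resulting majorization. The factor $h_u$ comes from near-coincidences between the grids $\mathbb Z/n_1$ and $\mathbb Z/n_2$ away from the ends of $[0,1]$.

\subsection{The upper bound}

For a differentiable convex function $\Phi$ on $\R^m$, let
\[
B_\Phi(\z',\z)=\Phi(\z')-\Phi(\z)-\langle\nabla\Phi(\z),\z'-\z\rangle\ge0
\]
be its Bregman divergence. The next lemma is the place where both regressions are used.

\begin{lemma}[Mutual regression controls Bregman costs]\label{lem:bregman}
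There are $\pi',\pi''\in\Pi$ such that every differentiable convex $\Phi$ satisfies
\[
\sum_{i,j}\pi'_{ij}B_\Phi(\y_j,\x_i)+\sum_{i,j}\pi''_{ij}B_\Phi(\x_i,\y_j)
\le\av{\nabla\Phi(\X)}\rho(\X|\Y)+\av{\nabla\Phi(\Y)}\rho(\Y|\X).
\]
\end{lemma}

For $\Phi(\z)=\frac12\|\z-\bm c\|^2$ the left side is at least $W^2$. Since $\rho(\X|\Y)+\rho(\Y|\X)\le2\,\TMRD$, we get
\begin{equation}\label{eq:variance}
W(\X,\Y)^2\le2\max\Big\{\av{\X-\bm c\bm1^\top},\av{\Y-\bm c\bm1^\top}\Big\}\,\TMRD(\X,\Y).
\end{equation}
This is a quantitative form of the usual variance argument for the antisymmetry of convex order. It does not suffice when $g\ge2$, because the spread of the samples can then be arbitrarily large compared with $W$. We will use a function $\Phi$ that is curved only where needed, and whose gradient is $O(\Lambda W)$ everywhere.

Fix an optimal coupling $\pi$ supported on a forest. We call the $n_1$ vertices of $\X$ \emph{sources} and the $n_2$ vertices of $\Y$ \emph{sinks}. Repeated points are distinct vertices. An edge $e=(i,j)$ of the forest has \emph{flow} $q_e=N\pi_{ij}$ and \emph{length} $t_e=\|\x_i-\y_j\|$. For a tree $T$ of the forest put $Q_T=\sum_{e\in T}q_et_e^2$, so that $\sum_TQ_T=NW^2$.

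\begin{lemma}[Flows along a path]\label{lem:flow}
Each tree $T$ has $k_Ta$ sources for some positive integer $k_T$, and $\sum_Tk_T=g$. Every flow belongs to $[a]$. On a simple path in $T$, each value of the flow occurs at most $2k_T$ times. The vertices of $T$ form a set of Euclidean diameter at most $\sqrt{2h_ak_TQ_T}$.
\end{lemma}

The key step is a covering lemma for an optimal dual solution. Its proof combines the standard shortest-path potentials of network flow theory \citep{ahuja1993} with a Vitali-type selection. The selection is applied to the shortest paths themselves, which avoids any dependence on the dimension.

\begin{lemma}[Covering an optimal potential]\label{lem:cover}
There is a nonnegative function $\psi$ on the vertices such that
\[
\psi(\x_i)-\psi(\y_j)\le\|\x_i-\y_j\|^2\quad\text{for all }i,j,
\]
with equality whenever $\pi_{ij}>0$, and there are finitely many balls $\mathbb B(\bm c_l,R_l)$ with the following properties. Each ball $\mathbb B\big(\x_i,\sqrt{\psi(\x_i)}\big)$ is contained in one of them, and
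\[
\sum_lR_l\le5\sqrt{n_1n_2h_a}\;W(\X,\Y).
\]
\end{lemma}

A sum of Huber functions centered at the points $\bm c_l$ is then the required $\Phi$. For coprime sizes we must replace $h_a$ by $h_u$. In that case the spread of the samples is itself controlled by $W$.

\begin{lemma}[Spread for coprime sizes]\label{lem:coprime}
If $g=1$ and $\bar\x$ is the mean of $\X$, then $\av{\X-\bar\x\bm1^\top}\le(1+\sqrt2)\,\Lambda\,W(\X,\Y)$.
\end{lemma}

\section{Applications}

\subsection{Stability of multivariate majorization}

Two samples that majorize each other agree up to a permutation. Our results give the optimal order of stability for this fact. Let $\mathcal P(\X)$ be the convex hull of the column permutations of $\X$, which is the set of samples majorized by $\X$. Let $d_H$ be the Hausdorff distance in the Frobenius norm.

\begin{corollary}\label{cor:major}
For all $m\ge1$, $n\ge2$ and $\X,\Y\in\R^{m\times n}$,
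\[
d_H\big(\mathcal P(\X),\mathcal P(\Y)\big)\le\min_{\bP}\|\X-\Y\bP\|_F\le20n\;d_H\big(\mathcal P(\X),\mathcal P(\Y)\big).
\]
For each $m$ and $n$, the factor $20n$ cannot be replaced by a number smaller than $n/32$.
\end{corollary}

The Hausdorff distance between compact convex sets is the uniform distance between their support functions on the unit sphere. Hence the family of all max filters with $\|\Z\|_F=1$, measured in the supremum norm, has distortion $\Theta(n)$ in every dimension.

\subsection{Guarantees independent of the sample size}

One may want a guarantee for a loss function that does not deteriorate as the batch size grows. On bounded sets such a guarantee exists with exponent $1/2$, and no linear convex MRD bounded by a multiple of $W$ has a better exponent.

\begin{corollary}\label{cor:holder}
Samples of any sizes in the unit ball of $\R^m$ satisfy $W\le\sqrt{2\,\TMRD}$. Conversely, let $D$ be a convex MRD whose feature map is the identity, with $D\le\beta W$ on all pairs of samples. Then there are pairs of samples in the unit ball with arbitrarily small $W>0$ and $D\le16\beta W^2$.
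\end{corollary}

\section{Conclusion}

The pseudometric of Qiao and Fan can be turned into a metric without giving up convexity or robustness. Within Definition~\ref{def:cmrd} and for regular feature maps, its control of the Wasserstein distance can be improved to distortion of order $\Lambda(n_1,n_2)$ and no further. Linear regression with transport constraints already attains this order, and samples on a line already force it. We have not optimized the constants $1/32$ and $20$, and we do not know whether the exact distortion of $\TMRD$ depends on the dimension.

\appendix

\section{Proof for Lemma~\ref{lem:basic}}

\begin{proof}
Permutations clearly preserve $\rho$. Splitting the mass of a coupling evenly among replicated points preserves the residual. Conversely, merging the copies in a coupling of replicated samples does not increase the residual, by Jensen's inequality. Thus $\rho$ depends only on the empirical distributions. Since $\mathcal T$ is convex, $\TMRD$ is a convex MRD.

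For $\bS=n_1\pi^\top$ and any matrix $\bm A$ with $n_2$ columns, Jensen's inequality also gives
\[
\av{\X-\Y\bS}^2\le\sum_{i,j}\pi_{ij}\|\x_i-\y_j\|^2,\qquad\av{\bm A\bS}\le\av{\bm A}.
\]
The first inequality proves $\rho\le W$. For the triangle inequality we use the gluing argument of \citet{qiao2025}. A product $\bS'\bS$ of feasible matrices is feasible, and
\[
\av{\X-\Z\bS'\bS}\le\av{\X-\Y\bS}+\av{(\Y-\Z\bS')\bS}\le\av{\X-\Y\bS}+\av{\Y-\Z\bS'}.
\]
Hence $\rho(\X|\Z)\le\rho(\X|\Y)+\rho(\Y|\Z)$. Applying this in both directions and using the triangle inequality in $\R^2$ gives the triangle inequality for $\TMRD$. The perturbation bound follows because $\TMRD(\X+\bm\Delta,\X)\le W(\X+\bm\Delta,\X)\le\av{\bm\Delta}$.
\end{proof}

\section{Proof for Lemma~\ref{lem:compare}}

\begin{proof}
We first show that, when $D\le\beta W$, condition (ii) of Definition~\ref{def:cmrd} implies condition (i). For one-point samples, $\mathcal E(\z|\z')$ is at least the distance from $\phi(\z)$ to the line spanned by $\phi(\z')$. Therefore
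\[
1-\mathcal K(\z,\z')^2\le D(\z,\z')^2\le\beta^2\|\z-\z'\|^2 .
\]
By continuity, $0\le\mathcal K(\z,\z')\le1$ for all $\z,\z'$ in a small ball. On that ball,
\[
\|\phi(\z)-\phi(\z')\|^2=2\big(1-\mathcal K(\z,\z')\big)\le2\beta^2\|\z-\z'\|^2 .
\]
A Lipschitz map from an interval into a Hilbert space is differentiable almost everywhere \citep[Chapter~5]{benyamini2000}. So (i) holds in either case, and we fix $\z_0,\bm\omega$ as in (i).

Replicate $\x$ and $\y$ to a common size. This changes neither side of the claimed inequality. Let $\bS$ attain $\rho(\x|\y)$, and write it as a convex combination $\sum_{\bP}\theta_{\bP}\bP$ of permutation matrices. Put $\bm\eta=\x-\y\bS$ and $\x^{\bP}=\y\bP+\bm\eta$. Then
\[
\x=\sum_{\bP}\theta_{\bP}\x^{\bP},\qquad W(\x^{\bP},\y)\le\av{\bm\eta}=\rho(\x|\y).
\]
Expanding $\phi$ to first order at each of the finitely many entries gives
\begin{equation}\label{eq:linearize}
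\phi(\iota_\varepsilon\x)=\sum_{\bP}\theta_{\bP}\,\phi(\iota_\varepsilon\x^{\bP})+o(\varepsilon).
\end{equation}
Consider the finite function
\[
f_\varepsilon(\Z)=\inf_{\bS'}\Big(\av{\Z-\phi(\iota_\varepsilon\y)\bS'}^2+\Omega_{\iota_\varepsilon\y}(\bS')\Big)^{1/2}.
\]
It is $1$-Lipschitz, being an infimum of $1$-Lipschitz functions. Its square is convex, being a partial infimum of a jointly convex function. By \eqref{eq:linearize} and $\mathcal E\le\sqrt2D\le\sqrt2\beta W$,
\[
\mathcal E(\iota_\varepsilon\x|\iota_\varepsilon\y)
\le\max_{\bP}\mathcal E(\iota_\varepsilon\x^{\bP}|\iota_\varepsilon\y)+o(\varepsilon)
\le\sqrt2\,\beta\varepsilon\,\rho(\x|\y)+o(\varepsilon).
\]
Exchanging $\x$ and $\y$ and combining the two bounds proves the claim. If $\phi$ is the identity, \eqref{eq:linearize} is exact.
\end{proof}

\section{Proof for Lemma~\ref{lem:hard}}

\begin{proof}
\emph{Step 1: a general construction.} Let $I_k=[s_k-\ell_k^-,s_k+\ell_k^+]$, with $\ell_k^\pm>0$, be a nonempty finite family of subintervals of $[0,1]$ with disjoint interiors. Assume that their endpoints are multiples of $1/n_1$, and that each $s_k$ is a multiple of $1/n_2$ in $[1/8,3/4]$. Put
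\[
w_k=\frac1{\ell_k^-}+\frac1{\ell_k^+},\qquad H=\sum_kw_k,\qquad
y(t)=\sum_kw_k\big(\mathbf 1_{\{t>s_k\}}-(1-s_k)\big).
\]
Obtain $x(t)$ by replacing $y(t)$ on each $I_k$ by its average over $I_k$. Both functions are nondecreasing and have integral zero. The jumps of $x$ occur at multiples of $1/n_1$, and those of $y$ at multiples of $1/n_2$. They are therefore the quantile functions of samples $\x,\y$ of sizes $n_1,n_2$. All entries lie in an interval of length $H$ containing the common mean $0$. In particular, they have absolute value at most $H$, and $\av{\y}\le H/2$.

On $I_k$, the difference $x-y$ equals $1/\ell_k^-$ to the left of $s_k$ and $-1/\ell_k^+$ to the right. Elsewhere it vanishes. Hence
\[
W(\x,\y)^2=\int_0^1(x-y)^2=H .
\]
Let $F(t)=\int_0^tx$ and $G(t)=\int_0^ty$. On each $I_k$, the function $F-G$ is a tent of height $1$ with its peak at $s_k$. Elsewhere it is zero. Since $F\ge G$, the Hardy--Littlewood--P\'olya theorem, applied after replication to size $N$, gives $\rho(\x|\y)=0$.

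For the other direction, note that
\[
-G(t)=\sum_kw_k\min(t,s_k)\big(1-\max(t,s_k)\big)
\]
is nonnegative and concave, and is at least $H/32$ at every $s_k$. By concavity on each side of each peak, $F-G\le(32/H)(-G)$ on $[0,1]$.

Put $\kappa=\min\{1,32/H\}$. We have $(1-\kappa)G\ge F$. This follows from the last inequality if $\kappa<1$. If $\kappa=1$, it holds because $F$ is convex and vanishes at $0$ and $1$. Thus, after replication, $\x$ majorizes $(1-\kappa)\y$, and
\[
\rho(\y|\x)\le\kappa\av{\y}\le16 .
\]

It remains to choose the intervals so that $H\ge\Lambda^2/4$. Let $\mathcal I$ be the set of integers in $[n_1/4,3n_1/4]$. It consists of at least $\lfloor n_1/2\rfloor\ge n_1/3$ consecutive elements of $[n_1-1]$.

\emph{Step 2: equal sizes.} Let $n_1=n_2=n$, so that $\Lambda=n$. For every second $i\in\mathcal I$, starting with the first, take the interval $[(i-1)/n,(i+1)/n]$ with peak $i/n$. There are at least $n/6$ intervals, each of weight $2n$. So $H\ge n^2/3$.

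\emph{Step 3: unequal sizes.} Let $n_1<n_2$. For $i\in\mathcal I$ take $I_i=[(i-1)/n_1,i/n_1]$, and let $s_i$ be the largest multiple of $1/n_2$ strictly below $i/n_1$. Since $1/n_2<1/n_1$, the point $s_i$ is interior to $I_i$. In particular $s_i\ge1/n_2$, so
\[
2s_i\ge s_i+1/n_2\ge i/n_1\ge1/4 .
\]
Thus $s_i\in[1/8,3/4]$. Since $1/n_1=b/N$ and $1/n_2=a/N$, we have $\ell_i^+=r_i/N$, where $r_i$ is the element of $[a]$ congruent to $ib$ modulo $a$. Consequently
\[
H\ge N\sum_{i\in\mathcal I}\frac1{r_i}.
\]

Suppose $g\ge2$. Then $\mathcal I$ contains $\lfloor g/2\rfloor\ge g/3$ disjoint blocks of $a$ consecutive integers. On each block $r_i$ runs through $[a]$, because $a$ and $b$ are coprime. Hence $H\ge Ngh_a/3=\Lambda^2/3$.

Suppose $g=1$. Then $a=n_1$ and $N=n_1n_2$. Also $u\le n_1/2$, since $n_1-u$ satisfies the same congruence as $u$ up to sign. For $r\in[n_1]$, the unique $i\in[n_1]$ with $in_2\equiv r\pmod{n_1}$ satisfies $i\equiv\pm ur\pmod{n_1}$. It belongs to $\mathcal I$ exactly when the fractional part of $ur/n_1$ lies in $[1/4,3/4]$. So the values $r_i$, $i\in\mathcal I$, include all integers in the disjoint intervals
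\[
\Big[\big(k-\tfrac34\big)\frac{n_1}u,\ \big(k-\tfrac14\big)\frac{n_1}u\Big],\qquad k\in[u].
\]
The $k$th interval has length $n_1/(2u)\ge1$. It contains at least $n_1/(4u)$ integers, each at most $kn_1/u$. Their reciprocals sum to at least $1/(4k)$, and therefore $H\ge Nh_u/4=\Lambda^2/4$.
\end{proof}

\section{Proof for Theorem~\ref{thm:lower}}

\begin{proof}
Suppose that $D\le\beta W$ on all pairs and $D\ge\alpha W$ on pairs of sizes $(n_1,n_2)$. The samples of Lemma~\ref{lem:hard} have $\sqrt2\,\TMRD(\x,\y)\le16$. By Lemma~\ref{lem:compare},
\[
\alpha\varepsilon\Lambda/2\le\alpha W(\iota_\varepsilon\x,\iota_\varepsilon\y)\le D(\iota_\varepsilon\x,\iota_\varepsilon\y)\le16\beta\varepsilon+o(\varepsilon).
\]
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\beta/\alpha\ge\Lambda/32$.
\end{proof}

\section{Proof for Lemma~\ref{lem:bregman}}

\begin{proof}
Choose $\pi',\pi''\in\Pi$ so that $\bS'=n_1(\pi')^\top$ attains $\rho(\X|\Y)$ and $\bS''=n_2\pi''$ attains $\rho(\Y|\X)$. Put $M=\int\Phi\,d\mu_{\Y}-\int\Phi\,d\mu_{\X}$. The marginal constraints give
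\begin{align*}
\sum_{i,j}\pi'_{ij}B_\Phi(\y_j,\x_i)&=M+\frac1{n_1}\sum_i\big\langle\nabla\Phi(\x_i),\,\x_i-(\Y\bS')_i\big\rangle,\\
\sum_{i,j}\pi''_{ij}B_\Phi(\x_i,\y_j)&=-M+\frac1{n_2}\sum_j\big\langle\nabla\Phi(\y_j),\,\y_j-(\X\bS'')_j\big\rangle .
\end{align*}
Add the two identities and apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Proof for Lemma~\ref{lem:flow}}

\begin{proof}
Each source sends total flow $b$, and each sink receives total flow $a$. A tree with $p$ sources and $p'$ sinks thus has $pb=p'a$. Since $a$ and $b$ are coprime, $p=k_Ta$ for a positive integer $k_T$. Counting sources gives $\sum_Tk_T=g$.

Orient a simple path in $T$. Deleting one of its edges $e$ splits $T$ into two parts. Let $p_e$ and $p'_e$ count the sources and sinks in the part containing the start of the path. Conservation of flow gives
\begin{equation}\label{eq:cut}
\begin{aligned}
q_e&=p_eb-p'_ea,& 1&\le p_e\le k_Ta,&&\text{if $e$ is traversed from a source to a sink},\\
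q_e&=p'_ea-p_eb,& 0&\le p_e\le k_Ta-1,&&\text{if $e$ is traversed from a sink to a source}.
\end{aligned}
\end{equation}
So $q_e$ is a positive integer. It is at most $a$, the total flow into its sink.

Among the edges of either type, $p_e$ increases strictly along the path, because the parts are nested and the path passes a source between any two such edges. For a fixed type, \eqref{eq:cut} shows that $q_e$ determines $p_e$ modulo $a$. Each value of $q_e$ therefore occurs at most $k_T$ times for each type. Summing over the edges of the path, we conclude that
\[
\sum_et_e\le\Big(\sum_e\frac1{q_e}\Big)^{1/2}\Big(\sum_eq_et_e^2\Big)^{1/2}\le\sqrt{2k_Th_aQ_T}.\qedhere
\]
\end{proof}

\section{Proof for Lemma~\ref{lem:cover}}

\begin{proof}
\emph{Step 1: the potential.} Form a directed graph on the sources and sinks. For every $i,j$, it has an arc $\x_i\to\y_j$ of weight $\|\x_i-\y_j\|^2$. If $\pi_{ij}>0$, it also has the reverse arc, of weight $-\|\x_i-\y_j\|^2$. We call both arcs of such a pair \emph{forest arcs}. There is no cycle of negative weight, since pushing a small amount of mass around it would improve $\pi$.

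For a vertex $v$, let $-\psi(v)$ be the least weight of a walk ending at $v$. The starting vertex is arbitrary and the empty walk is allowed, so $0\le\psi(v)<\infty$. Extending a walk by one arc shows that every arc $v\to v'$ has weight at least $\psi(v)-\psi(v')$. Forest arcs come in pairs of opposite weights, so equality holds for them. This proves the first assertion. It also shows that the path in a tree between two of its vertices has the least weight among all walks between them.

\emph{Step 2: the size of a shortest walk.} Fix a source $v$. Among the walks of weight $-\psi(v)$ ending at $v$, choose one with the fewest non-forest arcs and, subject to that, the fewest arcs. If two of its vertices lie in the same tree, the portion between them must be the simple path in that tree. Otherwise, by Step~1, substituting that path would contradict the choice of the walk.

The walk thus consists of simple paths, possibly single vertices, in distinct trees $T_1,\dots,T_s$. They are joined by $s-1$ non-forest arcs, whose Euclidean lengths we denote by $\tau_1,\dots,\tau_{s-1}$. Put
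\[
\mathcal C(v)=\{T_1,\dots,T_s\},\qquad k(v)=\sum_{T\in\mathcal C(v)}k_T,\qquad Q(v)=\sum_{T\in\mathcal C(v)}Q_T .
\]
The non-forest arcs have weights $\tau_r^2$. Each forest edge $e$ is used at most once and contributes at least $-t_e^2\ge-q_et_e^2$. Hence
\[
\psi(v)+\sum_{r=1}^{s-1}\tau_r^2\le Q(v).
\]
There are $s\le k(v)$ terms on the left, so $\sqrt{\psi(v)}+\sum_r\tau_r\le\sqrt{k(v)Q(v)}$. By Lemma~\ref{lem:flow} and the Cauchy--Schwarz inequality, the diameters of the trees in $\mathcal C(v)$ sum to at most $\sqrt{2h_ak(v)Q(v)}$. Identifying vertices with their positions in $\R^m$, we obtain, for every vertex $w$ of a tree in $\mathcal C(v)$,
\begin{equation}\label{eq:size}
\|v-w\|+\sqrt{\psi(v)}\le\sigma(v):=\big(1+\sqrt{2h_a}\big)\sqrt{k(v)Q(v)}.
\end{equation}

\emph{Step 3: selection.} Scan the sources in order of nonincreasing $\sigma$. Select $v$ if $\mathcal C(v)$ is disjoint from $\mathcal C(v')$ for all previously selected $v'$. Let $\bm c_1,\bm c_2,\dots$ be the selected sources, and put $R_l=2\sigma(\bm c_l)$.

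For every source $v$ there is an $l$ such that $\sigma(\bm c_l)\ge\sigma(v)$ and $\mathcal C(v)$ shares a tree with $\mathcal C(\bm c_l)$. Let $w$ be a vertex of that tree. By \eqref{eq:size}, every $\z\in\mathbb B(v,\sqrt{\psi(v)})$ satisfies
\[
\|\z-\bm c_l\|\le\sqrt{\psi(v)}+\|v-w\|+\|w-\bm c_l\|\le\sigma(v)+\sigma(\bm c_l)\le R_l .
\]
This is the required containment.

Finally, the sets $\mathcal C(\bm c_l)$ are disjoint, so $\sum_lk(\bm c_l)\le g$ and $\sum_lQ(\bm c_l)\le NW^2$. Using the Cauchy--Schwarz inequality, $gN=n_1n_2$ and $h_a\ge1$, we get
\[
\sum_lR_l\le2\big(1+\sqrt{2h_a}\big)\sqrt{gN}\,W\le2(1+\sqrt2)\sqrt{n_1n_2h_a}\,W\le5\sqrt{n_1n_2h_a}\,W.\qedhere
\]
\end{proof}

\section{Proof for Lemma~\ref{lem:coprime}}

\begin{proof}
By Lemma~\ref{lem:flow}, the forest is a single tree $T$ with $k_T=1$. Write $Q=Q_T=n_1n_2W^2$. Choose two sources $\x_i,\x_{i'}$ independently and uniformly, and let $\Gamma$ be the path between them in $T$.

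Suppose that deleting an edge $e$ splits the sources into groups of sizes $p$ and $n_1-p$. By \eqref{eq:cut}, $q_e\equiv\pm pn_2\pmod{n_1}$. Thus $p\equiv\pm uq_e\pmod{n_1}$, which implies $\min\{p,n_1-p\}\le uq_e$. It follows that
\[
\mathbb P(e\in\Gamma)=\frac{2p(n_1-p)}{n_1^2}\le\frac{2uq_e}{n_1}.
\]

Call $e$ \emph{light} if $q_e\le n_1/u$, and \emph{heavy} otherwise. Each value of the flow occurs at most twice on $\Gamma$, so $\Gamma$ has at most $2n_1/u$ light edges. Hence
\[
\mathbb E\Big(\sum_{e\in\Gamma\text{ light}}t_e\Big)^2\le\frac{2n_1}u\sum_{e\in T}\mathbb P(e\in\Gamma)\,t_e^2\le4Q .
\]
Put $J=\lfloor n_1/u\rfloor+1$. A heavy edge has $J\le q_e\le n_1<uJ$. Splitting the range into blocks of length $J$ gives $\sum_{J\le q<uJ}1/q\le h_u$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_{e\in\Gamma\text{ heavy}}t_e\Big)^2\le2h_uQ .
\]
Since $\|\x_i-\x_{i'}\|\le\sum_{e\in\Gamma}t_e$, Minkowski's inequality now gives
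\[
\av{\X-\bar\x\bm1^\top}=\Big(\tfrac12\,\mathbb E\|\x_i-\x_{i'}\|^2\Big)^{1/2}\le\big(\sqrt2+\sqrt{h_u}\big)\sqrt Q\le(1+\sqrt2)\,\Lambda W.\qedhere
\]
\end{proof}

\section{Proof for Theorem~\ref{thm:upper}}

\begin{proof}
The inequality $\TMRD\le W$ follows from Lemma~\ref{lem:basic}. For the other inequality we may assume $W>0$.

\emph{Case $g\ge2$.} Here $u=a$. Take $\psi$ and the balls from Lemma~\ref{lem:cover}, and define the Huber functions
\[
\Phi_l(\z)=\begin{cases}\frac12\|\z-\bm c_l\|^2,&\|\z-\bm c_l\|\le R_l,\\[2pt]
R_l\|\z-\bm c_l\|-\frac12R_l^2,&\|\z-\bm c_l\|>R_l.\end{cases}
\]
Each $\Phi_l$ is convex and differentiable, with $\|\nabla\Phi_l\|\le R_l$. So $\Phi=\sum_l\Phi_l$ satisfies $\|\nabla\Phi\|\le5\Lambda W$ everywhere.

Fix $i,j$, and choose $l$ with $\mathbb B(\x_i,\sqrt{\psi(\x_i)})\subseteq\mathbb B(\bm c_l,R_l)$. The function
\[
t\mapsto B_{\Phi_l}\big(\x_i+t(\y_j-\x_i),\,\x_i\big),\qquad t\ge0,
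\]
is convex, nonnegative and zero at $0$, hence nondecreasing. It equals $\frac12t^2\|\y_j-\x_i\|^2$ as long as $t^2\|\y_j-\x_i\|^2\le\psi(\x_i)$. The other summands of $\Phi$ have nonnegative Bregman divergences. Therefore
\[
2B_\Phi(\y_j,\x_i)\ge\min\big\{\|\x_i-\y_j\|^2,\ \psi(\x_i)\big\}\ge\psi(\x_i)-\psi(\y_j),
\]
where the last step uses Lemma~\ref{lem:cover}, including $\psi(\y_j)\ge0$.

Let $\pi'$ be the coupling from Lemma~\ref{lem:bregman}. It has the same marginals as $\pi$, so
\begin{align*}
W^2&=\sum_{i,j}\pi_{ij}\big(\psi(\x_i)-\psi(\y_j)\big)=\sum_{i,j}\pi'_{ij}\big(\psi(\x_i)-\psi(\y_j)\big)\\
&\le2\sum_{i,j}\pi'_{ij}B_\Phi(\y_j,\x_i)\le10\Lambda W\big(\rho(\X|\Y)+\rho(\Y|\X)\big)\le20\Lambda W\,\TMRD .
\end{align*}
Dividing by $W$ proves the bound.

\emph{Case $g=1$.} By the triangle inequality in $L^2(\pi)$ and Lemma~\ref{lem:coprime},
\[
\av{\Y-\bar\x\bm1^\top}\le\av{\X-\bar\x\bm1^\top}+W\le(2+\sqrt2)\Lambda W .
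\]
Inequality \eqref{eq:variance} with $\bm c=\bar\x$ gives $W\le2(2+\sqrt2)\Lambda\,\TMRD\le7\Lambda\,\TMRD$.

Any two samples can be replicated to have sizes at least two. Hence $\TMRD=0$ implies $W=0$. Together with Lemma~\ref{lem:basic}, this shows that $\TMRD$ is a metric on empirical distributions.
\end{proof}

\section{Proofs for Corollaries~\ref{cor:major} and~\ref{cor:holder}}

\begin{proof}[Proof of Corollary~\ref{cor:major}]
By Birkhoff's theorem, $\min_{\bP}\|\X-\Y\bP\|_F=\sqrt n\,W(\X,\Y)$, and the distance from $\X$ to $\mathcal P(\Y)$ is $\sqrt n\,\rho(\X|\Y)$. The distance to $\mathcal P(\Y)$ is a convex, permutation-invariant function, so its maximum over $\mathcal P(\X)$ is attained at $\X$. Thus
\[
d_H\big(\mathcal P(\X),\mathcal P(\Y)\big)=\sqrt n\,\max\{\rho(\X|\Y),\rho(\Y|\X)\}.
\]
The maximum on the right lies between $\TMRD$ and $W$. Both inequalities now follow from Theorem~\ref{thm:upper}, with $\Lambda=n$. The samples of Lemma~\ref{lem:hard}, placed on a line in $\R^m$, give the last assertion.
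\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
The first assertion is \eqref{eq:variance} with $\bm c=\bm0$. For the second, take the samples of Lemma~\ref{lem:hard} with $n_1=n_2=n$, and put $H=W(\x,\y)^2\ge n^2/4$. When $\phi$ is the identity, the proof of Lemma~\ref{lem:compare} allows $\z_0=\bm0$. With $\varepsilon=1/H$, the samples $\iota_\varepsilon\x,\iota_\varepsilon\y$ lie in the unit ball and have Wasserstein distance $H^{-1/2}\le2/n$. The same lemma gives
\[
D(\iota_\varepsilon\x,\iota_\varepsilon\y)\le16\beta/H=16\beta\,W(\iota_\varepsilon\x,\iota_\varepsilon\y)^2 .
\]
Letting $n\to\infty$ completes the proof.
\end{proof}

\end{document}
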